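# Beyond Selectivity: Tight Lower Bounds for Predicting Fairness Reversal from Classifier Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier trained to be group-fair can become less fair than the accuracy-maximizing classifier once agents manipulate their features. Estornell, Das, Liu and Vorobeychik showed that for thresholds on one feature, under single-crossing conditions, one comparison decides whether this *fairness reversal* occurs: it does exactly when the fair classifier is more selective. We ask whether some notion of selectivity, or some finite list of such notions, can do the same with more features.

We consider positive-rate parity and linear classifiers with positive weights that are optimal for probit labels. A *score* may be any function of a classifier, the cost, and the distribution of features and groups, but not of the labels. Already for two independent Gaussian features of unequal variance, with probit group membership and Euclidean cost, no bounded number of score comparisons decides reversal. In this setting, for classifiers accepting between one and two thirds of agents, we also find the cost of detecting all reversals of size $\varepsilon$ without false alarms. A checklist needs $\Theta(\varepsilon^{-1/2})$ comparisons, and an arbitrary adaptive rule needs $\Theta(\log(1/\varepsilon))$. For general populations, a checklist of length $2/\varepsilon$ suffices when unfairness is unimodal in the budget. Without unimodality, two features can force arbitrarily long checklists even for $\varepsilon=0.3$.

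## 1 Introduction

Institutions that allocate credit, admission or assistance often train their classifiers to treat demographic groups similarly. The people being classified may then misreport their features in order to be accepted. Estornell et al. [2021] observed that this response can undo the purpose of fair training. For some manipulation budgets, the fair classifier $f_F$ has a larger gap between groups than the conventional classifier $f_C$ it replaced.

An institution rarely knows the budget, so it would like to tell from the two classifiers whether such a reversal can happen. Theorem 1 of Estornell et al. answers this for a single feature under single-crossing conditions: reversal occurs if and only if $f_F$ has the higher threshold. They argue that selectivity remains the explanation with several features, and give partial results and experiments in support.

With several features, selectivity can be measured in many ways. One could compare thresholds, overall acceptance rates, or acceptance rates within a group. One could also correct for how easily each classifier is gamed, or combine several of these tests. A counterexample to one proposal leaves the others open. We prove a lower bound against all of them at once.

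**Summary of results:** We measure unfairness by the gap in positive rates and consider linear classifiers with positive weights. A *score* is any real number assigned to a classifier with full knowledge of the cost and of the distribution of features and groups, but without the labels. A *criterion* compares scores of $f_F$ with scores of $f_C$ and then predicts whether reversal occurs. A *checklist* is a criterion that predicts reversal when at least one of its comparisons succeeds.

Our main result, Theorem 1, concerns Gaussian features with probit groups and labels. For Euclidean cost, it applies whenever the group coefficient vector is positive and is not an eigenvector of the covariance matrix. On optimal pairs $(f_C,f_F)$ with acceptance rates in $[1/3,2/3]$, we show the following.

- No criterion with a bounded number of comparisons is exact.
- A checklist that detects every reversal of size $\varepsilon$ without false alarms needs length $\Theta(\varepsilon^{-1/2})$. Simulating the agents on a grid of budgets achieves this rate.
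- An adaptive criterion with the same guarantee needs $\Theta(\log(1/\varepsilon))$ comparisons. Reading the parameters of both unfairness curves bit by bit achieves this rate.

In this setting, therefore, no notion of selectivity improves on brute force by more than a constant factor. The same construction contradicts, for Gaussian features, the multivariate sufficient condition in Theorem 6 of Estornell et al. (Corollary 1). Some hypothesis on the covariance is needed, since for isotropic Gaussian features and Euclidean cost one comparison is exact (Theorem 2).

We then turn to other feature distributions. A checklist of length $2/\varepsilon$ works in every dimension if unfairness is unimodal in the budget (Theorem 3). Without unimodality, for every $n$ there is a population with two features on which detecting reversals of size $0.3$ needs a checklist of length $n$ (Theorem 4).

**Why one comparison is not enough:** Plot a classifier's unfairness against the budget. In the Gaussian model the graph is a bump centered at the classifier's threshold. With one feature all these bumps are translates of each other, so a bump that comes later must eventually lie above one that comes earlier.

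With two features, fair training also tilts the weight vector, which can make the bump lower and narrower. Such a bump can be delayed by some amount $K>0$ and still fit under the conventional one. Reversal then occurs exactly when
$$\theta_F-\theta_C>K(\mathbf w_C,\mathbf w_F).$$
If $K$ were a function of $\mathbf w_F$ minus a function of $\mathbf w_C$, we could absorb it into a corrected threshold. We prove that $K$ has a nonzero mixed derivative, so it contains a term that multiplies a parameter of one classifier by a parameter of the other. Deciding reversal then includes deciding whether a point lies above a line, which a bounded number of comparisons cannot do.

## 2 Related Work

Our work draws on two lines of research: fairness in strategic classification, and lower bounds on representing a relation by numerical comparisons.

The model of agents who game a classifier follows Hardt et al. [2016]. Hu et al. [2019] and Milli et al. [2019] showed that manipulation, and defenses against it, can burden groups unequally. Fairness reversal was introduced by Estornell et al. [2021], which is the closest work to ours, and the conference version [Estornell et al., 2023] also explains it through selectivity. Our theorem numbers refer to the 2021 version. Later papers design classifiers that account for manipulation [Keswani and Celis, 2022; Diana et al., 2024], or mitigate reversal by concealing the fairness constraint [Lv et al., 2026]. We ask instead which forms a characterization of reversal can take, and we know of no earlier lower bound for this question.

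The length of a checklist is a bipartite version of the order dimension of Dushnik and Miller [1941], and our checklist bounds embed their "standard example." Hack et al. [2022] prove a result in a similar spirit for majorization. Adaptive criteria are communication protocols with a greater-than oracle. To bound them we use the weighted rectangle partitions of Chattopadhyay et al. [2019], applied to point–line incidence, whose communication complexity is studied by Cheung et al. [2023] and Göös et al. [2026]. These combinatorial tools are not new. Our contribution is to show that their hard instances occur among optimally trained classifiers on a single Gaussian population. We also use the pointwise form of the optimal fair classifier [Menon and Williamson, 2018].

## 3 Preliminaries

An agent has features $\mathbf x\in\mathbb R^d$, a group $g\in\{0,1\}$ and a label $y\in\{0,1\}$. The *population* is the joint law of $(\mathbf x,g)$, and $\mathbf x$ always has a density. We write $\Phi$ and $\phi$ for the standard normal distribution function and density, and put $\Psi=2\Phi-1$. A vector is *positive* if all its entries are.

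Manipulation costs $\|\mathbf x-\mathbf x'\|$, for a norm with dual norm $\|\cdot\|_*$. A linear classifier is either constant or of the form $f(\mathbf x)=\mathbb I[\mathbf w^T\mathbf x\ge\theta]$ with $\|\mathbf w\|_*=1$. Its signed gap is
$$\operatorname{gap}(f)=\mathbb P(f=1\mid g=1)-\mathbb P(f=1\mid g=0).$$

An agent with budget $B$ may report any point within distance $B$, and so is accepted exactly when $\mathbf w^T\mathbf x\ge\theta-B$. The *unfairness curve* $U_f(B)$ is the absolute gap of this shifted classifier. It is continuous and tends to $0$ as $B\to\infty$. The *size of the reversal* is
$$R(f_C,f_F)=\sup_{B\ge0}\big(U_{f_F}(B)-U_{f_C}(B)\big)\ \ge 0,$$
and reversal occurs when $R>0$.

**Definition 1 (Trained pair).** A *task* consists of a weight $\alpha\in(0,1)$ and a label model $\mathbb P(y=1\mid\mathbf x)=\Phi(\mathbf v_y^T\mathbf x-b)$ with $\mathbf v_y$ positive. A pair $(f_C,f_F)$ of distinct classifiers with positive weights is *trained* if, for some task, they are the unique linear classifiers maximizing, respectively,
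$$\mathbb P(f(\mathbf x)=y)\qquad\text{and}\qquad(1-\alpha)\,\mathbb P(f(\mathbf x)=y)-\alpha\,U_f(0).$$
A pair is *balanced* if each classifier accepts between $1/3$ and $2/3$ of truthful agents.

These are the objectives and the linear model of Estornell et al., with a probit link. Every trained pair satisfies $U_{f_F}(0)<U_{f_C}(0)$.

**Definition 2 (Criterion).** Fix the population and the norm. A *score* is any real function on linear classifiers. A *comparison* asks whether $S(f_F)>\tilde S(f_C)$, for two scores $S$ and $\tilde S$. A *criterion of depth $k$* is a binary decision tree of depth at most $k$, whose nodes are comparisons and whose leaves either flag the pair or do not. A *checklist of length $k$* makes $k$ fixed comparisons and flags the pair if at least one holds.

**Definition 3 (Accuracy).** A criterion is *$\varepsilon$-accurate* on a set of pairs if it flags every pair with $R\ge\varepsilon$ and no pair with $R=0$. It is *exact* if it is $\varepsilon$-accurate for all $\varepsilon>0$.

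Scores need not be continuous or computable. Thresholds, individual weights, group acceptance rates, average manipulation costs and unfairness at any chosen budget are all scores, as is any function of these. The test $\theta_F>\theta_C$ is a checklist of length one.

Scores cannot depend on the task. This withholds nothing needed to compute $R$, which is determined by the population, the norm and the two classifiers. The restriction is also necessary, because a score that knew the task could compute both classifiers and return the answer.

## 4 Classifiers on Gaussian Features

In this section $\mathbf x\sim N(0,\Sigma)$ with $\Sigma$ positive definite and $d\ge2$, and $\mathbb P(g=1\mid\mathbf x)=\Phi(\mathbf v_g^T\mathbf x)$ with $\mathbf v_g$ positive. The two groups then have equal size. Put
$$\sigma(\mathbf w)=\sqrt{\mathbf w^T\Sigma\mathbf w},\qquad \kappa=\sigma(\mathbf v_g),\qquad s(\mathbf w)=\|\mathbf w\|_*/\sigma(\mathbf w).$$
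We call $s(\mathbf w)$ the *speed*. It is the number of standard deviations of $\mathbf w^T\mathbf x$ that one unit of budget buys.

**Definition 4 (Uneven speed).** The population and norm have *uneven speed* if $s$ is real-analytic near $\mathbf v_g$ and $\nabla s(\mathbf v_g)\ne0$.

For Euclidean cost, $s^{-2}$ is the Rayleigh quotient of $\Sigma$. The speed is then uneven exactly when $\mathbf v_g$ is not an eigenvector. For independent features this holds unless all variances are equal.

### 4.1 Unfairness curves and optimal pairs

We first state five lemmas, which are proved in the supplement. For $a\ge0$ define
$$H(\tau,a)=2\int_\tau^\infty\Psi(az)\phi(z)\,dz .$$
This is four times the $T$-function of Owen [1956]. It is even in $\tau$, and for $a>0$ it decreases strictly to $0$ as $|\tau|$ grows. For $0<u\le H(0,a)$, let $\tau(a,u)\ge0$ be the solution of $H(\tau,a)=u$.

**Lemma 1.** *Let $f=\mathbb I[\mathbf w^T\mathbf x\ge\theta]$ have speed $s$, and let $r$ be the correlation between $\mathbf w^T\mathbf x$ and $\mathbf v_g^T\mathbf x$.*

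1. *We have $U_f(B)=H(s(B-\theta),a)$, where $a=\kappa|r|/\sqrt{1+\kappa^2(1-r^2)}$. The signed gap has the sign of $r$.*
2. *For $a>0$ and $0<u<H(0,a)$, the function $\tau(a,u)$ is analytic, with $\tau_a>0$ and $\tau_u<0$. Moreover $L=\log|\tau_u|$ satisfies $L_a<0$ and $L_{au}<0$.*

Thus $\tau(a,u)/s$ is the half-width of the bump at height $u$. The next lemma says when one bump fits under another.

**Lemma 2.** *Suppose $a_C>a_F>0$, $s_C<s_F$ and $0\le\theta_C\le\theta_F$. On the interval $(0,H(0,a_F)]$, the function*
$$G(u)=\frac{\tau(a_C,u)}{s_C}-\frac{\tau(a_F,u)}{s_F}$$
*has a unique minimizer $u^*$. It is interior, $G''(u^*)>0$, and $K=G(u^*)$ is positive. Define the margin $\mu=\theta_F-\theta_C-K$.*

1. *If $\mu\le0$, then $U_{f_F}\le U_{f_C}$ at every budget, with strict inequality if $\mu<0$.*
2. *If $\mu>0$, then $R\ge u^*-H\big(\tau(a_C,u^*)+s_C\mu,\ a_C\big)>0$.*

The hard pairs must also be optimal for some task. We start from a family whose optimum has a closed form. For linear coordinates $\mathbf z$ on the feature space and a number $\zeta$, put
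$$\ell_\omega(\mathbf z)=z_1\cos\omega+(z_2-\zeta)\sin\omega .$$
The following lemma does not assume Gaussian features.

**Lemma 3.** *Suppose $\mathbf z$ has a positive density, $\mathbb P(g=1\mid\mathbf z)=\Phi(\kappa z_1)$ with $\kappa>0$, and $\mathbb P(g=1)=1/2$. Let $0<\omega_C<\omega_F<\pi/2$, and put $f_C=\mathbb I[\ell_{\omega_C}\ge0]$ and $f_F=\mathbb I[\ell_{\omega_F}\ge0]$. Take*
$$\alpha=\tfrac13,\qquad \mathbb P(y=1\mid\mathbf z)=\Phi(m\,\ell_{\omega_C}),\qquad m=\frac{\kappa\sin\omega_F}{\sin(\omega_F-\omega_C)}.$$
*If $\operatorname{gap}(f_F)\ge0$, then up to null sets $f_C$ and $f_F$ are the unique maximizers of the two objectives among all measurable classifiers.*

Now assume uneven speed. Choose linear coordinates $\mathbf z\sim N(0,I)$ with $\mathbf v_g^T\mathbf x=\kappa z_1$. Define $\mathbf w(\omega)$ by $\mathbf w(\omega)^T\mathbf x=z_1\cos\omega+z_2\sin\omega$, and write $s(\omega)=s(\mathbf w(\omega))$. Speed is invariant under scaling and has nonzero gradient at $\mathbf v_g$, so we can choose the axis $z_2$ to make $s'(0)>0$. The classifier
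$$f_{\omega,\theta}=\mathbb I[z_1\cos\omega+z_2\sin\omega\ge s(\omega)\theta]$$
has threshold $\theta$, speed $s(\omega)$, and
$$a(\omega)=\frac{\kappa\cos\omega}{\sqrt{1+\kappa^2\sin^2\omega}}.$$

Fix $\omega_{\max}\in(0,\pi/2)$ so small that, for $|\omega|\le\omega_{\max}$, the vector $\mathbf w(\omega)$ is positive and $s$ is analytic with $s'>0$. Lemma 2 then defines $K(\omega_C,\omega_F)$ whenever $0<\omega_C<\omega_F<\omega_{\max}$.

**Lemma 4.** *Under uneven speed there are $0<\bar\omega_C<\bar\omega_F<\omega_{\max}$ and $\zeta>0$ with the following properties. The classifiers $\mathbb I[\ell_{\bar\omega_C}\ge0]$ and $\mathbb I[\ell_{\bar\omega_F}\ge0]$ have acceptance rates in $(1/3,1/2)$ and margin $\mu=0$, and*
$$\frac{\partial^2K}{\partial\omega_C\,\partial\omega_F}(\bar\omega_C,\bar\omega_F)\ne0 .$$

We call this the *base pair* and denote its thresholds by $\bar\theta_C$ and $\bar\theta_F$.

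**Lemma 5.** *Every pair $(f_{\omega_C,\theta_C},f_{\omega_F,\theta_F})$ whose four parameters are close enough to those of the base pair is trained.*

### 4.2 How many comparisons predict a reversal

We can now state the main result. Its constants depend on the population and the norm, which stay fixed as $\varepsilon\to0$.

**Theorem 1.** *Fix a Gaussian population as above and a norm with uneven speed. On the set of balanced trained pairs:*

1. *the shortest $\varepsilon$-accurate checklist has length $\Theta(\varepsilon^{-1/2})$;*
2. *the shallowest $\varepsilon$-accurate criterion has depth $\Theta(\log(1/\varepsilon))$.*

*In particular, no criterion of finite depth is exact on trained pairs.*

*Proof sketch.* By Lemma 5, we may vary $f_C$ and $f_F$ independently near the base pair. By Lemma 2, reversal is then decided by the sign of $\theta_F-\theta_C-K(\omega_C,\omega_F)$. We choose the thresholds to cancel the parts of $K$ that depend on one classifier only, and Lemma 4 shows that a product term remains.

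One choice of thresholds gives $n$ conventional and $n$ fair classifiers such that the pair $(i,j)$ reverses only when $i=j$, and then by $\Omega(n^{-2})$. Each item of a checklist can flag at most one of these $n$ reversals. A second choice encodes the sign of $il+r-j$, where the integers $(i,j)$ belong to $f_C$ and $(l,r)$ to $f_F$. Two runs of a criterion then decide point–line incidence, which needs $\Omega(\log n)$ comparisons. The supplement gives the details and the matching upper bounds. ∎

Theorem 6 of Estornell et al. states that, in their linear model with Euclidean cost, a fair classifier with the same weight signs as $f_C$ and a higher threshold is reversed for some budgets. We read its hypothesis as its proof does, namely $\theta_F>\theta_C$ for unit weight vectors. The statement does not restrict the marginal law of the features, and it fails for Gaussian ones.

**Corollary 1.** *For a Gaussian population with uneven speed, there is a balanced trained pair with $\theta_F>\theta_C>0$ and $U_{f_F}(B)<U_{f_C}(B)$ for every $B\ge0$.*

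*Proof.* The base pair has $\bar\theta_F-\bar\theta_C=K>0$ and $\bar\theta_C>0$. Lower $\bar\theta_F$ slightly and apply Lemmas 2 and 5. ∎

Uneven speed cannot simply be dropped from Theorem 1. When all directions have the same speed, the one-feature test remains correct.

**Theorem 2.** *If $\Sigma$ is a multiple of the identity and the cost is Euclidean, then a trained pair reverses if and only if $\theta_F>\theta_C$.*

The short proof is in the supplement. For independent Gaussian features with Euclidean cost, the two theorems give a dichotomy. One comparison is exact if the variances are all equal, and no finite number is exact otherwise.

## 5 Classifiers on General Populations

The reversals used to prove Theorem 1 shrink as the checklist grows. This is unavoidable whenever unfairness curves are *unimodal*, meaning nondecreasing and then nonincreasing. Estornell et al. derive this property from single crossing in one dimension and observe it in their multivariate experiments. It yields an approximate form of their theorem in every dimension.

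**Theorem 3.** *For every population, norm and $\varepsilon\in(0,1]$, there is a checklist of length at most $2/\varepsilon$ that is $\varepsilon$-accurate on all pairs of linear classifiers with unimodal unfairness curves.*

*Proof.* For integers $1\le j\le1/\varepsilon$, the set $I_j(f)=\{B\ge0:U_f(B)\ge j\varepsilon\}$ is empty or a compact interval. Use the two scores $\max I_j(f)$ and $\exp(-\min I_j(f))$, with values $-1$ and $0$ respectively when the set is empty. One of them is larger for $f_F$ than for $f_C$ exactly when $I_j(f_F)\not\subseteq I_j(f_C)$, and this implies $R>0$.

Conversely, suppose $R\ge\varepsilon$. The supremum is attained at some $B$, and the interval $(U_{f_C}(B),U_{f_F}(B)]$ contains some $j\varepsilon$. Then $B\in I_j(f_F)\setminus I_j(f_C)$, so the pair is flagged. ∎

Without unimodality there is no bound in terms of $\varepsilon$ alone. This remains so with probit groups and labels, and with classifiers that are optimal among all measurable rules. The pairs in the next theorem are not balanced.

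**Theorem 4.** *For every $n$ there is a population on $\mathbb R^2$, with a positive density and $\mathbb P(g=1\mid\mathbf x)=\Phi(\mathbf v_g^T\mathbf x)$ for a positive $\mathbf v_g$, such that under Euclidean cost every checklist that is $0.3$-accurate on trained pairs has length at least $n$.*

*Proof sketch.* We place most of the population in six small clusters. Two neighboring clusters give each conventional classifier a brief dip in unfairness, and two others give each fair classifier a brief spike. The angle of a classifier determines when its dip or spike occurs. A large reversal happens when the two coincide, and none happens otherwise. Lemma 3 shows that all the pairs are trained. The supplement gives the coordinates. ∎

## Supplement

Numerical subscripts on $W$, $K$ and $\Gamma$ below denote partial derivatives, and $[n]=\{1,\dots,n\}$.

### Two facts about comparisons

The first fact is the standard example of Dushnik and Miller [1941]. The second follows the method of Chattopadhyay et al. [2019]. We prove both for completeness.

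**Lemma 6.** *Let $C_1,\dots,C_n$ and $F_1,\dots,F_n$ be classifiers. A checklist that flags $(C_i,F_j)$ exactly when $i=j$ has length at least $n$.*

*Proof.* Otherwise some comparison holds at both $(C_i,F_i)$ and $(C_j,F_j)$ with $i\ne j$. It fails at both cross pairs, so
$$S(F_i)>\tilde S(C_i)\ge S(F_j)>\tilde S(C_j)\ge S(F_i),$$
a contradiction. ∎

**Lemma 7.** *Consider points $(i,j)\in[n]\times[2n^2]$ and lines $(l,r)\in[n]\times[n^2]$. Suppose a decision tree decides whether $j=il+r$, and each node asks whether some function of the line exceeds some function of the point. Then its depth is $\Omega(\log n)$.*

*Proof.* Put $\eta=11/20$ and $A=2/\big(1-(2/3)^{\eta-1/2}\big)$. A *rectangle* is the product of a set of points and a set of lines. A rectangle with $N$ elements has *weight* $N^\eta$.

We claim that, for any one comparison, a rectangle $X\times Y$ of size $N$ can be partitioned into rectangles on which the answer is constant, with total weight at most $AN^\eta$. We use induction on $|X|$. If $|X|=1$, two rectangles suffice.

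Otherwise, sort $X$ by the point function and split it into a lower part $X_1$ and an upper part $X_2$, each of size at most $2|X|/3$. Let $v$ be the largest value of the point function on $X_1$. Let $Y_1$ consist of the lines with value at most $v$, and put $Y_2=Y\setminus Y_1$. The answer is constant on $X_1\times Y_2$ and on $X_2\times Y_1$.

The sizes $N_1,N_2$ of $X_1\times Y_1$ and $X_2\times Y_2$ are at most $2N/3$. By Cauchy–Schwarz, $\sqrt{N_1}+\sqrt{N_2}\le\sqrt N$. Hence $N_1^\eta+N_2^\eta\le(2/3)^{\eta-1/2}N^\eta$. By induction the total weight is at most
$$2N^\eta+A(2/3)^{\eta-1/2}N^\eta=AN^\eta,$$
which proves the claim.

Apply the claim at each level of a tree of depth $k$. This partitions all $2n^6$ pairs into rectangles of total weight at most $A^k(2n^6)^\eta$, and each rectangle contains only incident pairs or only non-incident pairs.

There are $n^4$ incident pairs. Two distinct lines share at most one point, so a rectangle of incident pairs has a single point or a single line. It therefore has at most $n$ elements. These rectangles have total weight at least $n^4\cdot n^{\eta-1}$. We conclude that $A^k\ge n^{3-5\eta}/2=n^{1/4}/2$. ∎

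### Proofs

**Proof of Lemma 1.** Since the groups have equal size,
$$\operatorname{gap}(f)=2\,\mathbb E[\Psi(\mathbf v_g^T\mathbf x)f(\mathbf x)].\tag{1}$$
Let $Z=\mathbf w^T\mathbf x/\sigma(\mathbf w)$. Given $Z=z$, the variable $\mathbf v_g^T\mathbf x$ is normal with mean $\kappa rz$ and variance $\kappa^2(1-r^2)$. Hence $\mathbb E[\Psi(\mathbf v_g^T\mathbf x)\mid Z=z]=\operatorname{sign}(r)\Psi(az)$. At budget $B$ an agent is accepted when $Z\ge-s(B-\theta)$. Part 1 follows because $H$ is even in $\tau$.

Differentiating the integral that defines $H$ gives
$$H_\tau=-2\Psi(a\tau)\phi(\tau),\qquad H_a=\frac{2\Psi'(a\tau)\phi(\tau)}{1+a^2}.$$
In particular $H(\tau,a)=\frac2\pi\arctan a-2\int_0^\tau\Psi(az)\phi(z)\,dz$, which is analytic. By the implicit function theorem $\tau(a,u)$ is analytic, with $\tau_u=1/H_\tau<0$ and
$$\tau_a=\frac1{(1+a^2)M(a\tau)}>0,\qquad\text{where } M(z)=\frac{\Psi(z)}{\Psi'(z)}=z+\frac{z^3}3+\frac{z^5}{15}+\cdots .$$

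We have $M'=1+zM$, and the series has positive coefficients. So $Q=M'/M^2=M^{-2}+z/M$ is positive and has negative derivative for $z>0$. Differentiating $\tau_a$ in $u$ now gives
$$L_a=\frac{\tau_{au}}{\tau_u}=-\frac{a\,Q(a\tau)}{1+a^2}<0,\qquad L_{au}=-\frac{a^2Q'(a\tau)\,\tau_u}{1+a^2}<0 .$$
∎

**Proof of Lemma 2.** Since $\tau(a_C,u)>\tau(a_F,u)$, we have $G(u)>\tau(a_F,u)(1/s_C-1/s_F)\ge0$. Thus $G$ is positive and tends to infinity as $u\to0$. In the interior of the interval,
$$G'(u)=\frac{|\tau_u(a_C,u)|}{s_C}\big(e^{\Lambda(u)}-1\big),\qquad\Lambda(u)=L(a_F,u)-L(a_C,u)+\log\frac{s_C}{s_F}.$$
As $u\to H(0,a_F)$ we have $G'\to+\infty$, because $H_\tau(0,a_F)=0$. So $G$ has an interior minimum. By Lemma 1,
$$\Lambda'(u)=-\int_{a_F}^{a_C}L_{au}\,da>0 .$$
Hence the critical point $u^*$ is unique and $G''(u^*)>0$.

Suppose $\mu\le0$. Fix $B$ and put $u=U_{f_F}(B)$, so that $|B-\theta_F|=\tau(a_F,u)/s_F$. Since $K\le G(u)$,
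$$|B-\theta_C|\le\frac{\tau(a_F,u)}{s_F}+K+\mu\le\frac{\tau(a_C,u)}{s_C}+\mu .$$
Therefore $U_{f_C}(B)\ge u$, with strict inequality if $\mu<0$.

Suppose $\mu>0$, and take $B=\theta_F+\tau(a_F,u^*)/s_F\ge0$. Then $U_{f_F}(B)=u^*$ and $s_C(B-\theta_C)=\tau(a_C,u^*)+s_C\mu$. This gives the stated bound. ∎

**Proof of Lemma 3.** The accuracy of $f$ equals $\mathbb P(y=0)+\mathbb E[\Psi(m\ell_{\omega_C})f]$, which $f_C$ uniquely maximizes. By (1), the fair objective is an increasing affine function of
$$J(f)=\mathbb E[\Psi(m\ell_{\omega_C})f]-\lambda\,\big|\mathbb E[\Psi(\kappa z_1)f]\big|,\qquad\lambda=\frac{2\alpha}{1-\alpha}.\tag{2}$$
Here $\lambda=1$. Put $D=\Psi(m\ell_{\omega_C})-\Psi(\kappa z_1)$. Then $J(f)\le\mathbb E[Df]$, with equality at $f_F$ because $\operatorname{gap}(f_F)\ge0$.

Expanding the definition of $\ell_\omega$ gives
$$m\,\ell_{\omega_C}-\kappa z_1=\tilde m\,\ell_{\omega_F},\qquad\tilde m=\frac{\kappa\sin\omega_C}{\sin(\omega_F-\omega_C)}>0.\tag{3}$$
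Since $\Psi$ is strictly increasing, $D$ has the sign of $\ell_{\omega_F}$. So $f_F$ uniquely maximizes $\mathbb E[Df]$, and hence also $J$. ∎

**Proof of Lemma 4.** Put $W(\omega,u)=\tau(a(\omega),u)/s(\omega)$, and let $T$ be the triangle $0<\omega_C<\omega_F<\omega_{\max}$. The minimizer $u^*$ solves $W_2(\omega_C,u^*)=W_2(\omega_F,u^*)$. Since $G''(u^*)>0$, both $u^*$ and $K$ are analytic on $T$, and
$$\frac{\partial u^*}{\partial\omega_C}=-\frac{W_{12}(\omega_C,u^*)}{G''(u^*)},\qquad\frac{\partial u^*}{\partial\omega_F}=\frac{W_{12}(\omega_F,u^*)}{G''(u^*)}.$$
Also $K_1=W_1(\omega_C,u^*)$, because $G'(u^*)=0$. Therefore
$$K_{12}=\frac{W_{12}(\omega_C,u^*)\,W_{12}(\omega_F,u^*)}{G''(u^*)} .$$

Suppose $K_{12}$ vanishes identically. As $T$ is connected, one of the two analytic factors in the numerator vanishes identically. Then $u^*$ does not depend on the corresponding angle. Fixing the other angle, we obtain a constant $u_0$ such that $W_{12}(\omega,u_0)=0$ for all $\omega$ in an open interval $(\omega_1,\omega_2)\subseteq(0,\omega_{\max})$.

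The function $a(\omega)$ is even and decreases in $|\omega|$, so $u_0<H(0,a(\omega))$ for all $|\omega|<\omega_2$. Hence $W_{12}(\cdot,u_0)$ is analytic on $(-\omega_2,\omega_2)$, and it must vanish at $0$. But $a'(0)=0$, so
$$W_{12}(0,u_0)=-\tau_u(a(0),u_0)\,\frac{s'(0)}{s(0)^2}\ne0 .$$
This contradiction, with analyticity, shows that $K_{12}\ne0$ on a dense subset of $T$.

Next, fix $u\in(0,H(0,a(0)))$. For small $\omega_F$ we have $K\le W(\omega_C,u)-W(\omega_F,u)$. So, uniformly in $\omega_C\in(0,\omega_F)$,
$$\limsup_{\omega_F\to0}\frac{K(\omega_C,\omega_F)}{\omega_F-\omega_C}\le|W_1(0,u)|=\tau(a(0),u)\,\frac{s'(0)}{s(0)^2}.$$
Letting $u\to H(0,a(0))$ shows that the ratio tends to $0$.

Put $q(\omega)=\sin\omega/s(\omega)$, and note that $q'(0)>0$. Near the origin we can therefore choose $(\bar\omega_C,\bar\omega_F)\in T$ with $K_{12}\ne0$ and
$$\zeta:=\frac{K(\bar\omega_C,\bar\omega_F)}{q(\bar\omega_F)-q(\bar\omega_C)}\in(0,\,0.4).$$
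The classifier $\mathbb I[\ell_\omega\ge0]$ has threshold $\zeta q(\omega)$ and acceptance rate $\Phi(-\zeta\sin\omega)$. Thus the pair has margin zero, and both rates lie in $(1/3,1/2)$. ∎

**Proof of Lemma 5.** Consider the tasks with parameters $(\omega_C,\theta_C,m,\lambda)$, where $\lambda=2\alpha/(1-\alpha)$ and
$$\mathbb P(y=1\mid\mathbf z)=\Phi(m\ell),\qquad\ell=z_1\cos\omega_C+z_2\sin\omega_C-s(\omega_C)\theta_C .$$
The label vector $m\,\mathbf w(\omega_C)$ is positive, and $f_{\omega_C,\theta_C}$ is the unique most accurate classifier. By Lemmas 1 and 3, the base pair is uniquely optimal for a *base task* $(\bar\omega_C,\bar\theta_C,\bar m,1)$. We show that varying $(m,\lambda)$ moves the fair optimum in both of its parameters.

*Step 1: the fair optimum is unique and smooth near the base task.* Parametrize linear classifiers, including the constants, by their coefficients on the unit sphere of $\mathbb R^{d+1}$. By dominated convergence, the objective (2) is jointly continuous in the classifier and the task. By compactness, for tasks near the base task all maximizers lie near the base fair classifier.

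Introduce the rotated coordinates
$$p=z_1\cos\bar\omega_F+z_2\sin\bar\omega_F,\qquad t=-z_1\sin\bar\omega_F+z_2\cos\bar\omega_F .$$
Put $p_0=\zeta\sin\bar\omega_F$ and $\xi=(1,t,z_3,\dots,z_d)$. The nearby classifiers are $\mathbb I[p\ge p_0-\beta^T\xi]$ for small $\beta\in\mathbb R^d$. Their signed gaps are positive. So with $D=\Psi(m\ell)-\lambda\Psi(\kappa z_1)$,
$$J(\beta)=\mathbb E_\xi\int_{p_0-\beta^T\xi}^\infty D\,\phi(p)\,dp,\qquad\nabla J(\beta)=\mathbb E_\xi\Big[\xi\,\big(D\,\phi(p)\big)\big|_{p=p_0-\beta^T\xi}\Big].$$
These are smooth in $\beta$ and the task, since all derivatives of the integrands grow at most polynomially in $\xi$.

At the base task, (3) shows that $\bar m\ell=\kappa z_1$ on the hyperplane $p=p_0$. Call this common value
$$V=\kappa(p_0\cos\bar\omega_F-t\sin\bar\omega_F).$$
On that hyperplane $D=0$ and, again by (3), $\partial_pD=\tilde m\Psi'(V)>0$. Hence
$$\nabla^2J(0)=-\tilde m\,\phi(p_0)\,\mathbb E[\Psi'(V)\,\xi\xi^T]$$
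is negative definite.

By the implicit function theorem, each nearby task has exactly one critical point $\beta$ near $0$, and it depends smoothly on the task. This point is therefore the unique global maximizer. For $j\ge3$ the objective is invariant under $z_j\mapsto-z_j$, so uniqueness gives $\beta_j=0$. The fair optimum thus has the form $f_{\omega_F,\theta_F}$, and $(\beta_1,\beta_2)$ are local coordinates for $(\omega_F,\theta_F)$.

*Step 2: the Jacobian of $(\beta_1,\beta_2)$ in $(m,\lambda)$ is invertible.* On the hyperplane $p=p_0$, at the base task, we have $\partial_mD=V\Psi'(V)/\bar m$ and $\partial_\lambda D=-\Psi(V)$. Differentiate the first two equations of $\nabla J=0$. The leading $2\times2$ block of the Hessian is invertible, and $(1,V)$ is an invertible linear image of $(1,t)$. So it suffices to prove
$$\mathbb E[V\Psi'(V)]\;\mathbb E[V\Psi(V)]\ne\mathbb E[\Psi(V)]\;\mathbb E[V^2\Psi'(V)].\tag{4}$$

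The variable $V$ is normal with positive mean. Its density is therefore $e^{\gamma v}\rho(v)$, with $\gamma>0$ and $\rho$ even and positive. For an odd function $\psi$,
$$\mathbb E[\psi(V)]=2\int_0^\infty\psi(v)\sinh(\gamma v)\rho(v)\,dv,\qquad\mathbb E[V\psi(V)]=2\int_0^\infty v\,\psi(v)\cosh(\gamma v)\rho(v)\,dv .$$
Apply this to $\psi(v)=\Psi(v)$ and $\psi(v)=v\Psi'(v)$. Let $\pi$ be the probability measure on $(0,\infty)$ with density proportional to $\Psi(v)\sinh(\gamma v)\rho(v)$. After division by $\mathbb E[\Psi(V)]^2$, condition (4) becomes
$$\operatorname{Cov}_\pi\big(v/M(v),\ v\coth(\gamma v)\big)\ne0 .$$
The first function is strictly decreasing and the second is strictly increasing, so this covariance is negative.

It follows that the map $(\omega_C,\theta_C,m,\lambda)\mapsto(\omega_C,\theta_C,\omega_F,\theta_F)$ has an invertible derivative at the base task. Its image contains a neighborhood of the base pair. ∎

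**Proof of Theorem 1.** Choose $\iota\in\{-1,1\}$ so that
$$\Gamma(t,t')=K(\bar\omega_C+t,\ \bar\omega_F+\iota t')-K(\bar\omega_C,\bar\omega_F)$$
has $\chi:=-\Gamma_{12}(0,0)>0$. This is possible by Lemma 4. Write
$$C(t,h)=f_{\bar\omega_C+t,\ \bar\theta_C+h},\qquad F(t',h')=f_{\bar\omega_F+\iota t',\ \bar\theta_F+h'} .$$
The pair $(C(t,h),F(t',h'))$ has margin $\mu=h'-h-\Gamma(t,t')$.

Restrict $(t,h,t',h')$ to a small closed box around the origin. By Lemmas 4 and 5, every pair in the box is balanced and trained, and satisfies the hypotheses of Lemma 2. There is a constant $c>0$ such that, throughout the box,
$$\Gamma_{12}\le-2c,\qquad R=0\ \text{ if }\mu\le0,\qquad R\ge c\mu\ \text{ if }\mu>0.\tag{5}$$
The last inequality follows from Lemma 2, because the arguments of $H$ there stay in a compact set on which $H_\tau<0$.

*Lower bound for checklists.* Put
$$P(t)=\int_0^t\Gamma_1(v,v)\,dv,\qquad\tilde P(t)=\int_0^t\Gamma_2(v,v)\,dv .$$
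For fixed $t'$, the function $t\mapsto P(t)+\tilde P(t')-\Gamma(t,t')$ vanishes at $t=t'$. Its derivative is $\Gamma_1(t,t)-\Gamma_1(t,t')=\int_{t'}^t\Gamma_{12}(t,v)\,dv$. By (5), the function is at most $-c(t-t')^2$.

Let $\Delta=c_0/n$, and for $i,j\in[n]$ define
$$C_i=C\big(i\Delta,\,-P(i\Delta)\big),\qquad F_j=F\big(j\Delta,\ \tilde P(j\Delta)+c\Delta^2\big).$$
For a small constant $c_0$, all these pairs lie in the box. The margin of $(C_i,F_j)$ equals $c\Delta^2$ if $i=j$, and is at most $c\Delta^2(1-(i-j)^2)\le0$ otherwise. So the diagonal pairs have $R\ge(cc_0/n)^2$, and the other pairs have $R=0$. Take $n=\lfloor cc_0\varepsilon^{-1/2}\rfloor$. By Lemma 6, an $\varepsilon$-accurate checklist has length at least $n$.

*Lower bound for criteria.* Now let $\Delta=c_1n^{-3}$. To the points and lines of Lemma 7 assign
$$C_{i,j}=C\big(i\Delta,\ -\Gamma(i\Delta,0)+\chi\Delta^2j\big),\qquad F^\pm_{l,r}=F\big(l\Delta,\ \Gamma(0,l\Delta)+\chi\Delta^2(r\pm\tfrac12)\big).$$
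By Taylor's theorem,
$$\Gamma(t,0)+\Gamma(0,t')-\Gamma(t,t')=\chi tt'+O\big((|t|+|t'|)^3\big).$$
So the margin of $(C_{i,j},F^\pm_{l,r})$ is
$$\chi\Delta^2\big(il+r-j\pm\tfrac12\big)+O(n^3\Delta^3).$$

For a small constant $c_1$, all these pairs lie in the box and the error term is at most $\chi\Delta^2/4$. By (5), a pair has $R=0$ if $il+r-j\pm\frac12<0$. Otherwise it has $R\ge c_2n^{-6}$, where $c_2=c\chi c_1^2/4$.

Take $n=\lfloor(c_2/\varepsilon)^{1/6}\rfloor$ and an $\varepsilon$-accurate criterion of depth $k$. Then $j=il+r$ exactly when the criterion flags $(C_{i,j},F^+_{l,r})$ and does not flag $(C_{i,j},F^-_{l,r})$. Running the criterion twice gives a tree of depth at most $2k$ of the kind in Lemma 7. Hence $k=\Omega(\log n)=\Omega(\log(1/\varepsilon))$. An exact criterion is $\varepsilon$-accurate for every $\varepsilon$, so none has finite depth.

*Upper bound for checklists.* Speeds lie between two positive constants, and $0\le a\le\kappa$. Classifiers in balanced pairs have $|s\theta|\le\Phi^{-1}(2/3)$. So their parameters $(a,s,\theta)$ lie in a fixed compact box on which $s>0$. On this box, $H(s(B-\theta),a)$ and its partial derivatives of order at most two decay faster than any power of $B$, uniformly in the parameters.

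For a balanced pair, define $E(t)=(U_{f_F}-U_{f_C})\big(t/(1-t)\big)$ on $[0,1)$, and put $E(1)=0$. Then $E$ is twice continuously differentiable on $[0,1]$, with $|E''|\le A_0$ for a constant $A_0$ that does not depend on the pair.

Use the $k$ comparisons $U_{f_F}(B_j)>U_{f_C}(B_j)$, where $B_j=j/(k-j)$ and $0\le j<k$. If one holds, then $R>0$. If none holds, then $E(j/k)\le0$ for $j=0,\dots,k$, and the error bound for linear interpolation gives $R\le A_0/(8k^2)$. So $k=O(\varepsilon^{-1/2})$ comparisons suffice.

*Upper bound for criteria.* By the same decay, the curve $U_f$ is a Lipschitz function of $(a,s,\theta)$ in the supremum norm. Divide the parameter box into $O(\varepsilon^{-3})$ cells, within each of which curves differ by at most $\varepsilon/3$. Each bit of a cell's index is a score, and comparing it with the constant score $1/2$ reveals it. So $O(\log(1/\varepsilon))$ comparisons identify the cells of both classifiers.

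Flag the pair if these two cells contain some pair with $R\ge\varepsilon$. Every pair with $R\ge\varepsilon$ is then flagged, and every flagged pair has $R\ge\varepsilon/3>0$. ∎

**Proof of Theorem 2.** Both classifiers have the same speed $s$. Their weights and $\mathbf v_g$ are positive, so $a_C,a_F>0$. For $a>0$ we have $H(\tau,a)\sim2(1-\Phi(\tau))$ as $\tau\to\infty$. If $\theta_F>\theta_C$, it follows that $U_{f_F}(B)/U_{f_C}(B)\to\infty$, so reversal occurs.

If $\theta_F=\theta_C$, then $U_{f_F}(0)<U_{f_C}(0)$ and $H_a>0$ force $a_F<a_C$. Hence there is no reversal.

Let $\theta_F<\theta_C$, and suppose the curves meet at a budget $B$, at height $u$. Put $\tau_C=s(B-\theta_C)$ and $\tau_F=s(B-\theta_F)$, so that $\tau_C<\tau_F$. We claim that $H_\tau(\tau_F,a_F)<H_\tau(\tau_C,a_C)$.

If $\tau_C\le0\le\tau_F$, the claim follows from the signs of the two slopes. Otherwise $\tau_C$ and $\tau_F$ have the same sign. By Lemma 1, at a fixed height both $|\tau|$ and $|H_\tau|=e^{-L}$ increase strictly with $a$. So the point with the larger $|\tau|$ has the steeper slope, which gives the claim for either sign.

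Thus $U_{f_F}-U_{f_C}$ has a negative derivative at each of its zeros. It is negative at $B=0$, so it has no first zero and remains negative. ∎

**Proof of Theorem 4.** Use orthonormal coordinates with $z_1=(x_1+x_2)/\sqrt2$, and put $\delta=1/(100n)$. Take six discs of radius $\delta^2/2$ with the following centers and signs.

| Role | Sign $+$ | Sign $-$ |
|---|---|---|
| Spike | $(\delta^2,\,-10+\delta)$ | $(-\delta^2,\,-10-\delta)$ |
| Dip | $(\delta^2,\,-20-\delta)$ | $(-\delta^2,\,-20+\delta)$ |
| Baseline | $(16,\,-100)$ | $(-100,\,0)$ |

On each disc, $z_1$ has the sign of that disc and $|z_1|\ge\delta^2/2$. Let $\mathbb P(g=1\mid\mathbf z)=\Phi(\kappa z_1)$, with $\kappa$ so large that $|\Psi(\kappa z_1)|\ge0.99$ on all six discs.

Let $\nu$ be the signed sum of the uniform probability densities on the discs. Then $\nu/\Psi(\kappa z_1)$, taken to be zero off the discs, is nonnegative and has integral $Z\in[6,\,6/0.99]$. Give the features the density
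$$0.99\,\frac{\nu(\mathbf z)}{Z\,\Psi(\kappa z_1)}+0.01\,\phi(z_1)\phi(z_2).$$
This density is positive. Since $\int\nu=0$, we have $\mathbb E[\Psi(\kappa z_1)]=0$, so the groups have equal size.

Consider the classifiers $f=\mathbb I[z_1\cos\omega+z_2\sin\omega\ge0]$ with $\omega$ acute and $0.1\le\sin\omega\le0.3$. They have positive weights in the original coordinates. Let $\nu_f(B)$ be the integral of $\nu$ over the agents that $f$ accepts at budget $B$. By (1) and Lemma 1, the signed gap at budget $B$ is
$$\frac{1.98}Z\,\nu_f(B)+0.01\,H(B,a(\omega)).\tag{6}$$
Here $1.98/Z>0.32$, and $a(\omega)=\kappa\cos\omega/\sqrt{1+\kappa^2\sin^2\omega}$ decreases in $\omega$.

An agent at $\mathbf z$ is accepted once $B\ge-z_1\cos\omega-z_2\sin\omega$. We have $\delta\sin\omega>\frac32\delta^2$ and $\delta\sin\omega+\frac32\delta^2<\delta$. This gives the following contributions to $\nu_f(B)$.

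- The spike discs contribute a value in $[0,1]$. It equals $1$ at $B=10\sin\omega$ and equals $0$ when $|B-10\sin\omega|\ge\delta$.
- The dip discs contribute a value in $[-1,0]$. It equals $-1$ at $B=20\sin\omega$ and equals $0$ when $|B-20\sin\omega|\ge\delta$.

For $i,j\in[n]$, let $C_i$ have $\sin\omega=0.1+i/(20n)$, and let $F_j$ have $\sin\omega=0.2+j/(10n)$. Put $b_i=2+i/n$ and $I_i=(b_i-\delta,\,b_i+\delta)$. These intervals are disjoint and lie in $[0,3.5]$. The dip of $C_i$ occurs in $I_i$, and the spike of $F_j$ occurs in $I_j$.

The classifier $C_i$ accepts the positive baseline disc at budget zero. It accepts none of the negative baseline disc until after $B=98.5$. Therefore:

- $\nu_{C_i}\ge0$ everywhere;
- $\nu_{C_i}\ge1$ on $[0,98.5]\setminus I_i$;
- $\nu_{C_i}(b_i)=0$.

For $F_j$, the positive baseline disc and both dip discs enter at budgets in $[3.5,31]$. The negative baseline disc enters at budgets in $[95,98.5]$. Therefore:

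- $|\nu_{F_j}|\le1$ everywhere;
- $\nu_{F_j}=0$ outside $I_j\cup[3.5,98.5]$;
- $\nu_{F_j}(b_j)=1$.

By (6), $\operatorname{gap}(F_j)>0$. Every $F_j$ has a larger angle than every $C_i$. So Lemma 3, with $\zeta=0$, shows that every pair $(C_i,F_j)$ is trained.

If $i\ne j$, then $|\nu_{F_j}|\le\nu_{C_i}$ at every budget. The second term of (6) is nonnegative and is also smaller for $F_j$. Hence $R(C_i,F_j)=0$. If $i=j$, evaluating (6) at $b_i$ and using $0\le H\le1$ gives $R(C_i,F_i)>0.32-0.01>0.3$.

A $0.3$-accurate checklist thus flags $(C_i,F_j)$ exactly when $i=j$. By Lemma 6 its length is at least $n$. ∎
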